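\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Online Job Scheduling with Redundancy and Frequent Checkpointing: Competing with a Prophet on Stationary Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Clusters run redundant copies of a job because they cannot tell which machines will be fast. We compare this strategy with a prophet that knows all future arrivals and all future machine speeds. The speeds form an arbitrary jointly stationary process with peak rate $\Delta$, and may be correlated across machines and over time. The job sequence is arbitrary but fixed independently of the speeds. Sizes are known on arrival and are at least $p_{\min}$. Our algorithm, SLAPS+R, checkpoints at intervals of at most $h=\Theta(\epsilon^3p_{\min}/\Delta)$. It never measures a speed and does not know their law. We prove that it is $(1+\epsilon)$-speed $O(B/\epsilon^{18})$-competitive for expected total flowtime against every prophet that advances each job on at most $B$ machines in any interval of length $h$. The choice $B=2$ allows the prophet to move every job once per period $h$. The ratio does not depend on the number of machines, the job sizes or $\Delta$. The guarantee holds for the actual random service, with no mean approximation. This distinction matters: Fair+R and LAPS+R($\beta$), which are competitive under that approximation, have unbounded ratio at every constant speed without it, even on one machine. We also show that without stationarity no online algorithm is $O(1)$-speed $O(1)$-competitive.
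\end{abstract}
\begin{IEEEkeywords}
Online Scheduling, Redundancy, Checkpointing, Competitive Analysis, Stationary Processes
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The speed of a machine in a shared cluster changes with contention and with failures, and the scheduler gets little warning. A common response is to run several copies of a job. With checkpointing, all copies can be restarted from time to time from the state of the most advanced one. Each extra copy protects one job and takes a machine from another, so the scheduler must choose the redundancy and the priorities together.

Xu, de Veciana, Lau and Zhou \cite{xu} formulated this problem with arbitrary job arrivals and stationary random machine service. They proposed the algorithms SRPT+R, Fair+R and LAPS+R($\beta$) and bounded their total flowtime under speed augmentation. Their analysis replaces the progress of $r$ copies during an interval of length $t$ by its mean $g(r,t)$, and the resulting ratios grow linearly with the peak rate $\Delta$.

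This approximation removes the uncertainty that motivates redundancy. Machines become interchangeable, slow periods disappear, and the optimal schedule gains nothing from choosing good machines. The underlying question therefore remains open. On the actual service process, how much is lost by not knowing which machines will be fast? We show that, with slightly faster machines and sufficiently frequent checkpoints, redundancy limits the loss to a constant factor for every stationary process.

\subsection*{Our Results}

We propose SLAPS+R, a stretch-weighted version of LAPS with redundancy. At each checkpoint, every machine independently draws one job. The probabilities depend only on the arrival times and sizes of the unfinished jobs.

\begin{itemize}
\item \textit{New Framework.} We allow any jointly stationary service process with bounded rate, without assuming independence, identical distributions or mixing. The benchmark is a prophet that sees the entire sample path. It may use multitasking, and may advance each job on up to $B$ machines per checkpoint period.

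\item \textit{New Techniques.} We apply the prophet to every time shift of the arrival sequence on one fixed sample path. A maximal ergodic inequality gives each job a flowtime that it meets under most shifts, at every time scale. Averaging the shifted schedules certifies that service was available while a job was waiting in our algorithm. The stretch weights let us account for where that service went.

\item \textit{New Results.} If checkpoints are at most $\Theta(\epsilon^3p_{\min}/\Delta)$ apart, SLAPS+R is $(1+\epsilon)$-speed $O(B/\epsilon^{18})$-competitive (Theorem~\ref{thm:main}). Equal sharing rules, including Fair+R and LAPS+R($\beta$), are not constant-competitive on the actual process at any constant speed (Theorem~\ref{thm:equal}). Stationarity cannot be dropped (Theorem~\ref{thm:adv}).
\end{itemize}

One restriction of \cite{xu} is relaxed here. That paper permits checkpoints only at arrivals and departures, whereas our algorithm needs timed checkpoints when arrivals are sparse. We have not optimized the constants.

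Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents the algorithm and its analysis. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open problems.

\section{Related Work}
\label{sec:related}

The closest work is \cite{xu}, together with an earlier study of cloning with periodic checkpoints \cite{xu0}. Queueing analyses of redundancy treat particular dispatching policies \cite{gardner}, particular classes of service distributions \cite{sun}, or stability \cite{anselmi}. To our knowledge, no constant flowtime guarantee was known against a schedule that foresees the speeds of a general stationary cluster.

Even on identical machines, a constant competitive ratio for flowtime is impossible without extra resources \cite{lr}. We use speed augmentation \cite{kp}. For fixed and known speeds, $(1+\epsilon)$-speed constant-competitive algorithms exist on unrelated machines \cite{cgkm,agk,selfish}. LAPS achieves such a guarantee for jobs with speedup curves \cite{ep}. In these results the machines do not change over time.

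Lindermayr, Megow and Rapp \cite{lmr} study fixed but unknown speeds. Without redundancy, they obtain an $\Omega(M)$ lower bound on $M$ related machines. They bound the total completion time using predictions or a known speed order, and name flowtime as an open direction. Fixed speeds are stationary, so Theorem~\ref{thm:main} also covers unknown related machines when redundancy is allowed. Awerbuch, Azar, Fiat and Leighton \cite{aafl} use randomization to complete jobs on workstations with adversarial availability. Epstein et al.\ \cite{epstein} consider weighted completion time on a single unreliable machine.

Our algorithm combines known ingredients. The smooth preference for recent arrivals is the weighted ranked processor sharing rule of Im, Kulkarni, Munagala and Pruhs \cite{selfish}, a variant of LAPS. Edmonds, Im and Moseley \cite{eim} used age-dependent weights in LAPS for norms of flowtime. The ratio of waiting time to size underlies response ratio scheduling \cite{bh}, and machines are assigned at random in \cite{xu}. In the analysis, our division of service into two parts plays the role of the job and machine variables in dual fitting \cite{agk,lmr}. We also use Wiener's maximal ergodic inequality \cite{wiener}, a quantile maximal function of the kind studied in \cite{stromberg}, and the greedy covering argument of Vitali.

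\section{System Model}
\label{sec:model}

The cluster has $M$ machines. Machine $i$ delivers service $S_i(t,t']$ in the interval $(t,t']$. This quantity is defined for all real $t<t'$, is additive over intervals, and satisfies $0\le S_i(t,t']\le\Delta(t'-t)$. We write $S=(S_1,\dots,S_M)$ and define the shifted path by $(\theta_uS)_i(t,t']=S_i(t+u,t'+u]$.

\begin{assumption}
\label{ass:stat}
For every real $u$, the paths $\theta_uS$ and $S$ have the same law.
\end{assumption}

This includes the independent, identically distributed machines of \cite{xu}. It also includes correlated outages, and any periodic pattern of speeds started at a uniformly random phase.

There are $N$ jobs, indexed in order of arrival. Job $j$ arrives at time $a_j\ge0$ and then reveals its size $p_j\ge p_{\min}>0$. The job sequence is deterministic. If $j$ completes at time $c_j$, its flowtime is $c_j-a_j$. For a set $H$ of jobs, let $p(H)=\sum_{k\in H}p_k$.

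\subsection{Job processing between checkpoints}

A copy of a job advances by the service that its machine gives it. At a checkpoint, the state of the most advanced copy is saved, and copies may restart from that state on any machines. A job completes when one of its copies does.

Fix $0<\epsilon\le1$ and put $\eta=\epsilon/26$.

\begin{assumption}
\label{ass:grid}
The algorithm checkpoints at times $0=t_0<t_1<\cdots$, which tend to infinity and may depend only on the job sequence. Consecutive times are at most $h$ apart, where
\[
h\le \eta^3p_{\min}/\Delta .
\]
\end{assumption}

\begin{remark}
One choice is $t_e=eh$, whose frequency does not grow with the cluster size or the arrival rate. Another is to checkpoint at each arrival, and whenever time $h$ passes without a checkpoint. The second choice obeys the opportunistic rule of \cite{xu} for as long as arrivals are at most $h$ apart.
\end{remark}

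We call $(t_e,t_{e+1}]$ \emph{round} $e$. Let $s_i(e)=S_i(t_e,t_{e+1}]$ and $m_e(\lambda)=|\{i:s_i(e)>\lambda\}|$. Suppose that each machine runs a given job independently with probability $x$. The expected service of the best copy is the \emph{speedup function of the round},
\begin{equation}
\label{eq:g}
g_e(x)=\int_0^\infty\big(1-(1-x)^{m_e(\lambda)}\big)\,d\lambda .
\end{equation}
The expectation is over the choices of the machines only. Thus $g_e$ depends on the sample path and is unknown to the algorithm.

For $K>0$, define the \emph{base} and the \emph{surplus} of the round by
\begin{equation}
\label{eq:split}
\gamma_e(K)=\int_0^\infty\one\{m_e(\lambda)>K\}\,d\lambda,\qquad
\pi_e(K)=\int_0^\infty m_e(\lambda)\one\{m_e(\lambda)\le K\}\,d\lambda
=\sum_i\big(s_i(e)-\gamma_e(K)\big)^+ .
\end{equation}
The last equality holds because $m_e$ is nonincreasing. The base is the service of the $(\lfloor K\rfloor+1)$st fastest machine, or zero if there is none. The surplus is all the service above that level.

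\begin{lemma}
\label{lem:g}
Fix a round and omit its index. Let $0<x\le1$ and $K,A,q_0>0$.
\begin{itemize}
\item[(a)] If $0\le z\le\min\{x,1/K\}$, then $g(x)\ge\frac z2\big(\pi(K)+K\gamma(K)\big)$.
\item[(b)] $\int_0^\infty\big(x\,\pi(A/q)-g(x)\big)^+dq\le Ax\,g(x)$.
\item[(c)] $\int_0^{q_0}\pi(A/q)\,dq\le2\max\{q_0/x,A\}\,g(x)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:g}.

\subsection{Competitive performance metrics}

Between two checkpoints of a job, only the work of one most advanced copy is useful. We can therefore describe a competing schedule by measures $y_{ij}$, where $y_{ij}(I)$ is the useful work of machine $i$ on job $j$ during the interval $I$. Job $j$ receives all of this work between its arrival and its completion, and the total is $p_j$. Moreover, $\sum_jy_{ij}(I)\le S_i(I)$ for all $i$ and $I$. This description allows preemption, redundancy and multitasking.

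\begin{definition}
A schedule is \emph{$B$-limited} if, for each job $j$ and each interval $I$ of length at most $h$, at most $B$ machines have $y_{ij}(I)>0$. A \emph{$B$-limited prophet} is a measurable rule that chooses such a schedule given the job sequence and the entire path $S$.
\end{definition}

A schedule without migration is $1$-limited. A schedule that checkpoints all jobs with period $h$, and reassigns them arbitrarily each time, is $2$-limited.

\begin{definition}
An online algorithm is \emph{$\sigma$-speed $c$-competitive} against a class of prophets if, when its machines deliver $\sigma S$, its expected total flowtime is at most $c$ times that of every prophet in the class working with $S$.
\end{definition}

\section{Algorithm Design in a Stationary Cluster}
\label{sec:alg}

\subsection{SLAPS+R Algorithm and the performance guarantee}

Job $j$ is \emph{active} in round $e$ if $a_j<t_e<c_j$. Its weight is its current stretch,
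\[
w_j(e)=(t_e-a_j)/p_j .
\]
Let $V(e)$ be the total weight of the active jobs, and let $V_j(e)$ be the total weight of those with index at most $j$. With $b=9216/\eta^5$, the share of job $j$ is
\begin{equation}
\label{eq:share}
x_j=\eta\,\frac{w_j}{V}+(1-\eta)\left[\Big(\frac{V_j}{V}\Big)^b-\Big(\frac{V_j-w_j}{V}\Big)^b\right].
\end{equation}
We omit the round when it is clear. The shares sum to one, and
\begin{equation}
\label{eq:sharebounds}
\eta\,w_j/V\le x_j\le b\,w_j/V .
\end{equation}
Algorithm~\ref{alg} gives the pseudo-code. It uses no multitasking, and its random draws are independent of $S$.

\begin{algorithm}[h]
\caption{SLAPS+R Algorithm}
\label{alg}
\For{each checkpoint time $t_e$ at which some job is active}{
Save the most advanced copy of every active job\;
Compute the shares $x_j(e)$ from \eqref{eq:share}\;
\For{each machine, independently}{
Draw one active job, choosing $j$ with probability $x_j(e)$\;
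Run it from its saved state until $t_{e+1}$, or until the job completes\;}}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:stat} and~\ref{ass:grid}, and for every $B\ge1$, SLAPS+R is $(1+\epsilon)$-speed $O(B/\epsilon^{18})$-competitive against $B$-limited prophets. The hidden constant is absolute.
\end{theorem}

With more frequent checkpoints, the algorithm also competes with prophets whose checkpoints are bunched together.

\begin{corollary}
\label{cor}
Suppose in addition that $h\le\min\{\eta^3/2,\ \eta/L\}\,p_{\min}/\Delta$. Then SLAPS+R is $(1+2\epsilon)$-speed $O(1/\epsilon^{18})$-competitive against all prophets that take at most $L$ checkpoints per job, counting its completion, at arbitrary times.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Taking $L=2N$ covers every schedule that checkpoints only at arrivals and departures.

\subsection{Proof of Theorem \ref{thm:main}}

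Consider a job that waits much longer than it typically does under the prophet. We first show that the machines offer little base service during its wait. Shifted copies of the prophet's schedule then show that they offer a large surplus. Because of the extra speed, the jobs that the prophet handles quickly cannot absorb all of that surplus. We bound the remainder by the prophet's cost plus a small multiple of our own.

The analysis uses the constants
\begin{equation}
\label{eq:const}
R=\frac{48}{\eta^2},\qquad b=\frac{192R}{\eta^3},\qquad
\delta=\frac{\eta}{24b},\qquad \zeta=\frac{\eta^3\delta}{4B}.
\end{equation}
This is the same $b$ as in \eqref{eq:share}. Note that $\eta\le1/26$, $\delta\le1/(\eta R)$ and $\zeta\le\eta/2$.

\subsubsection{Shifting the arrivals}

Fix a $B$-limited prophet with finite expected cost $OPT$. Let $\phi_j(u)$ be the flowtime that it gives job $j$ on the path $\theta_uS$. Translating that schedule by $u$ gives a $B$-limited schedule $y^u$ on the original path $S$. In $y^u$, job $j$ is served within $(a_j+u,\ a_j+u+\phi_j(u)]$.

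Writing $|\cdot|$ for Lebesgue measure, define
\begin{equation}
\label{eq:D}
D_j=\inf\Big\{d:\ \big|\{u\in[-r,r]:\phi_j(u)>d\}\big|\le\eta r/2\ \text{ for all }r>0\Big\},
\qquad D=\sum_jD_j .
\end{equation}
When finite, the infimum is attained, by continuity of measure from below. Every flowtime of job $j$ is at least $p_j/\Delta$, so $D_j\ge h$.

\begin{lemma}
\label{lem:D}
$\E[D]\le(8/\eta)\,OPT$.
\end{lemma}

\begin{proof}
The maximal ergodic inequality \cite{wiener} states that a nonnegative, measurable, stationary process $X$ satisfies, for all $\lambda>0$,
\[
\Pr\Big(\sup_{r>0}\frac1r\int_0^rX(u)\,du>\lambda\Big)\le\frac{\E X(0)}{\lambda}.
\]
The process $X(u)=\one\{\phi_j(u)>d\}$ is stationary by Assumption~\ref{ass:stat}. If $D_j>d$, then $X$ has average greater than $\eta/4$ on $[0,r]$ or on $[-r,0]$ for some $r$. Applying the inequality in both directions gives $\Pr(D_j>d)\le(8/\eta)\Pr(\phi_j(0)>d)$. Integrate over $d$ and sum over $j$.
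\end{proof}

This is our only use of stationarity. From now on, fix a path $S$ with $D<\infty$. Until the last step, probabilities and expectations refer only to the draws of the algorithm.

\subsubsection{Late jobs and their windows}

Fix a horizon $Z>\max_ja_j$, and let $f_j=\min\{c_j,Z\}-a_j$ and $F=\sum_jf_j$. The truncation ensures that $\E F$ is finite.

Let $Y_k(e)$ be the largest $s_i(e)$ among the machines that draw job $k$ in round $e$, or zero if there are none. Its expectation given the earlier draws is $G_k(e)=g_e(x_k(e))$. Both are zero when $k$ is inactive. Job $k$ advances by $(1+\epsilon)Y_k(e)$ in every round before its last. Since $1/(1+\epsilon)\le1-13\eta$,
\begin{equation}
\label{eq:work}
\sum_eY_k(e)\le\frac{p_k}{1+\epsilon}+\Delta h\le(1-12\eta)\,p_k .
\end{equation}
If $k$ is active in round $e$ and $t_e<Z$, then $w_k(e)\le f_k/p_k$. The weights are determined before the draws of their round. Hence
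\begin{equation}
\label{eq:psi}
\Psi:=\sum_{e:\,t_e<Z}\ \sum_kw_k(e)G_k(e)
\quad\text{satisfies}\quad
\E\Psi=\E\sum_{e:\,t_e<Z}\ \sum_kw_k(e)Y_k(e)\le\E F .
\end{equation}

Fix a \emph{level} $q>0$. Job $j$ is \emph{late} if $f_j\ge qp_j$. It is \emph{cheap} if $D_j\le\zeta qp_j$, and \emph{expensive} otherwise. We have
\begin{equation}
\label{eq:layer}
F=\int_0^\infty p(\{\text{jobs late at level }q\})\,dq .
\end{equation}

Let $j$ be cheap and put $T=qp_j$, so that $h\le D_j\le\zeta T$. The \emph{window} $J$ of $j$ is the union of the rounds contained in $(a_j+\eta T,\ a_j+T]$. It is an interval with
\begin{equation}
\label{eq:length}
(1-2\eta)T\le|J|\le T .
\end{equation}
We write $e\in J$ for its rounds. For $\alpha\in\{\eta,1\}$, let
\[
H_\alpha=\big\{k:\ a_j-\alpha T\le a_k\le a_j+T,\ \ D_k\le\zeta q\min\{p_j,p_k\}\big\}.
\]
Neither $J$ nor $H_\alpha$ depends on the draws. We call $j$ \emph{regular} if
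\begin{equation}
\label{eq:regular}
\sum_{e\in J}\sum_{k\in H}G_k(e)\le(1-10\eta)\,p(H)
\qquad\text{for both }H=\{j\}\text{ and }H=H_\eta .
\end{equation}

\begin{lemma}
\label{lem:regular}
If $j$ is cheap, then $\Pr(j\text{ is late and not regular})\le\frac\eta2\Pr(f_j\ge\eta qp_j)$.
\end{lemma}

The proof is in Appendix~\ref{app:regular}. A job that is late, cheap and regular is a \emph{witness} at level $q$. In every round of its window, a witness $j$ is active, $t_e<Z$, and $w_j(e)\ge\eta q$.

At level $q$, we divide the service of a round using $K=\delta V(e)/q$. We abbreviate
\[
\gamma_e=\gamma_e(\delta V(e)/q),\quad
\pi_e=\pi_e(\delta V(e)/q),\quad
\gamma(J)=\sum_{e\in J}\gamma_e,\quad
\pi(J)=\sum_{e\in J}\pi_e .
\]
Relative to a witness $j$, job $k$ is \emph{old} if $a_k<a_j-\eta T$. Let $v(e)$ be the fraction of $V(e)$ that belongs to old jobs. These jobs form a prefix of the arrival order that ends before $j$. Telescoping and convexity in \eqref{eq:share} give
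\begin{equation}
\label{eq:old}
\sum_{k\text{ old}}x_k\le\eta+v^b,\qquad
x_j\ge\frac b2\cdot\frac{w_j}{V}\,v^{b-1}.
\end{equation}

\begin{lemma}
\label{lem:slow}
The window of a witness $j$ satisfies
\[
\gamma(J)\le\frac{2p_j}{\eta^2\delta},\qquad
\sum_{e\in J}\frac qV\,\pi_e\le\frac{2p_j}{\eta^2},\qquad
\sum_{e\in J}\frac qV\,v^{b-1}\pi_e\le\frac{4p_j}{b\eta}.
\]
\end{lemma}

\begin{proof}
Regularity gives $\sum_{e\in J}g_e(x_j)\le p_j$. By \eqref{eq:sharebounds}, the number $z=\eta^2q/V$ is at most $x_j$, and $zK=\eta^2\delta\le1$. Summing Lemma~\ref{lem:g}(a) over $J$ proves the first two bounds. For the third, take $z=(b\eta/2)(q/V)v^{b-1}$. Then $z\le x_j$ by \eqref{eq:old}, and $zK\le b\eta\delta/2\le1$.
\end{proof}

\subsubsection{A lower bound on the surplus}

The next lemma is where the shifted schedules are used.

\begin{lemma}
\label{lem:shift}
For a witness $j$ and $\alpha\in\{\eta,1\}$,
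\[
(1-5\eta)\,p(H_\alpha)\le(1+\alpha+\eta)\,\pi(J).
\]
In particular, $p(H_1)\le3\pi(J)$.
\end{lemma}

\begin{proof}
For $k\in H_\alpha$, let $I_k(u)=(a_k+u,\ a_k+u+D_k]$. Call the shift $u$ \emph{good for $k$} if $I_k(u)\subseteq J$ and $\phi_k(u)\le D_k$. The first condition holds on a set of measure $|J|-D_k$ contained in $[-2T,2T]$. By \eqref{eq:D}, the second condition excludes measure at most $\eta T$ from this set. Since $D_k\le\zeta T$, the good shifts have measure at least $(1-4\eta)T$.

If $u$ is good for $k$, then $y^u$ processes all of $k$ within $I_k(u)$, using at most $B$ machines in each round. Therefore
\begin{equation}
\label{eq:good}
p_k\le\sum_{e\in J:\ e\text{ meets }I_k(u)}
\Big[B\gamma_e+\sum_i\big(y^u_{ik}(e)-\gamma_e\big)^+\Big].
\end{equation}
Integrate \eqref{eq:good} over the good shifts and sum over $k\in H_\alpha$. We bound the two terms on the right separately.

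For fixed $k$ and $e$, the shifts for which $I_k(u)$ meets round $e$ have measure at most $D_k+h\le2D_k\le2\zeta qp_k$. By Lemma~\ref{lem:slow} and \eqref{eq:const}, the first term contributes at most
\[
2B\zeta q\,\gamma(J)\,p(H_\alpha)\le\eta T\,p(H_\alpha).
\]

For fixed $e$ and $u$, feasibility of $y^u$ and \eqref{eq:split} give
\[
\sum_i\sum_k\big(y^u_{ik}(e)-\gamma_e\big)^+\le\sum_i\big(s_i(e)-\gamma_e\big)^+=\pi_e .
\]
The shifts for which round $e$ meets $I_k(u)$ for some $k\in H_\alpha$ have measure at most $(1+\alpha)T+\zeta T+h\le(1+\alpha+\eta)T$. So the second term contributes at most $(1+\alpha+\eta)T\pi(J)$. We conclude that
\[
(1-4\eta)T\,p(H_\alpha)\le\eta T\,p(H_\alpha)+(1+\alpha+\eta)T\,\pi(J).
\]
This is the first claim. The second follows from $2+\eta\le3(1-5\eta)$.
\end{proof}

\subsubsection{An upper bound on the surplus}

Relative to a witness $j$, call job $k$ \emph{long} if it is cheap, is not old, and has $D_k>\zeta T$. Every job that is active in a round of $J$ is old, expensive, long or a member of $H_\eta$. Define the following five quantities, in which the inner sums range over active jobs:
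\begin{align*}
C_1(J)&=\sum_{e\in J}\sum_k(x_k\pi_e-G_k)^+, &
C_2(J)&=\sum_{e\in J}\ \sum_{k\text{ expensive}}G_k,\\
C_3(J)&=\sum_{e\in J}\ \sum_{k\text{ long}}x_k\pi_e, &
C_4(J)&=\sum_{e\in J}\ \sum_{k:\,w_k>Rq}\frac{w_k}{V}\,\pi_e,\\
C_5(J)&=\sum_{e\in J}\ \sum_{k\text{ old}:\,w_k\le Rq}\frac{w_k}{V}\,v^{b-1}\pi_e .
\end{align*}
The first measures surplus lost to duplicated work. The others measure service given to jobs outside $H_\eta$.

\begin{lemma}
\label{lem:charge}
For a witness $j$, we have $\eta\,\pi(J)\le\sum_{r=1}^5C_r(J)$.
\end{lemma}

\begin{proof}
The shares sum to one, so $\pi(J)=\sum_{e\in J}\sum_kx_k\pi_e$.

For expensive jobs and members of $H_\eta$, use $x_k\pi_e\le G_k+(x_k\pi_e-G_k)^+$. These two sets are disjoint, so together they contribute at most $C_1(J)+C_2(J)+\sum_{e\in J}\sum_{k\in H_\eta}G_k$. By \eqref{eq:regular} and Lemma~\ref{lem:shift},
\[
\sum_{e\in J}\sum_{k\in H_\eta}G_k
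\le\frac{(1-10\eta)(1+2\eta)}{1-5\eta}\,\pi(J)\le(1-2\eta)\,\pi(J).
\]

Long jobs contribute $C_3(J)$. By \eqref{eq:old}, old jobs contribute at most $\eta\pi(J)+\sum_{e\in J}v^b\pi_e$. Write $v^b=v^{b-1}\sum_{k\text{ old}}w_k/V$ and split the sum at $w_k=Rq$. Since $v\le1$, this gives $\sum_{e\in J}v^b\pi_e\le C_4(J)+C_5(J)$.

Adding the contributions yields $\pi(J)\le(1-\eta)\pi(J)+\sum_rC_r(J)$.
\end{proof}

\subsubsection{Performance bound}

At each level $q$, scan the witnesses in nonincreasing order of size, breaking ties by index. Select a witness if its window is disjoint from all windows selected so far. Let $\mathcal J_q$ be the family of selected windows.

The window of any witness $k$ meets the window of a selected witness $j$ with $p_j\ge p_k$. Then $|a_k-a_j|\le qp_j$, so $k$ belongs to the set $H_1$ of $j$. Lemmas~\ref{lem:shift} and~\ref{lem:charge} now give
\begin{equation}
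\label{eq:witness}
\int_0^\infty p(\{\text{witnesses at level }q\})\,dq\le\frac3\eta\sum_{r=1}^5\overline C_r,
\qquad\text{where }\ \overline C_r=\int_0^\infty\sum_{J\in\mathcal J_q}C_r(J)\,dq .
\end{equation}

\begin{lemma}
\label{lem:total}
\[
\overline C_1\le\delta b\,\Psi,\qquad
\E\overline C_2\le\frac D\zeta,\qquad
\overline C_3\le\frac{16b}{\eta^2\zeta}\,D,\qquad
\overline C_4\le\frac2{\eta R}\,\Psi,\qquad
\overline C_5\le\frac{8R}{b\eta^2}\,F .
\]
\end{lemma}

\begin{proof}
At each level, a round belongs to at most one selected window, and any such round has $t_e<Z$. Also, $T\le\frac43|J|$ by \eqref{eq:length}.

\emph{Bound on $\overline C_1$.} Apply Lemma~\ref{lem:g}(b) with $A=\delta V$. Over all levels, job $k$ in round $e$ contributes at most $\delta Vx_kG_k\le\delta b\,w_kG_k$.

\emph{Bound on $\overline C_2$.} Job $k$ is expensive only for $q<D_k/(\zeta p_k)$. At each such level it contributes at most $\sum_eG_k(e)$, whose expectation is at most $p_k$ by \eqref{eq:work}.

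\emph{Bound on $\overline C_3$.} Suppose that $k$ is long for the selected window $J$ of $j$, and is active in some round of $J$. Since $k$ is not old, $w_k\le2T/p_k$ throughout $J$. By \eqref{eq:sharebounds} and Lemma~\ref{lem:slow}, its contribution to $C_3(J)$ is at most
\[
\frac{2bT}{qp_k}\sum_{e\in J}\frac qV\,\pi_e\le\frac{4b\,T^2}{\eta^2q^2p_k}.
\]
Every such window has $T<D_k/\zeta$ and lies in $(a_k-T,\ a_k+2T]$. For fixed $k$ and $q$, these windows are therefore disjoint subsets of an interval of length $3D_k/\zeta$. It follows that $\sum T\le4D_k/\zeta$ and $\sum T^2\le4(D_k/\zeta)^2$. A long job is cheap, so $q\ge D_k/(\zeta p_k)$. Integrating over these levels, job $k$ contributes at most
\[
\frac{4b}{\eta^2p_k}\cdot\frac{4D_k^2}{\zeta^2}\cdot\frac{\zeta p_k}{D_k}
=\frac{16b\,D_k}{\eta^2\zeta}.
\]

\emph{Bound on $\overline C_4$.} Job $k$ in round $e$ contributes only at levels $q<w_k/R$. Apply Lemma~\ref{lem:g}(c) with $q_0=w_k/R$, $x=x_k$ and $A=\delta V$. Both $q_0/x$ and $A$ are at most $V/(\eta R)$. The contribution is thus at most $2w_kG_k/(\eta R)$.

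\emph{Bound on $\overline C_5$.} Fix $k$ and $q$, and put $\omega=\min\{Rq,\ f_k/p_k\}$. In every round in which $k$ contributes to $C_5(J)$, we have $w_k\le\omega$. By Lemma~\ref{lem:slow}, its contribution to $C_5(J)$ is at most
\[
\frac\omega q\cdot\frac{4p_j}{b\eta}=\frac{4\omega T}{b\eta q^2}.
\]
In such a round, $2\eta T\le t_e-a_k\le\omega p_k$, where the first inequality holds because $k$ is old. Hence $J$ starts in $[a_k,\ a_k+\omega p_k]$ and has length at most $\omega p_k/(2\eta)$. The windows are disjoint, so
\[
\sum T\le\frac43\Big(1+\frac1{2\eta}\Big)\omega p_k\le\frac{\omega p_k}{\eta}.
\]
Over all levels, job $k$ therefore contributes at most
\[
\frac{4p_k}{b\eta^2}\int_0^\infty\min\Big\{R,\frac{f_k}{qp_k}\Big\}^2dq
=\frac{8R\,f_k}{b\eta^2}.
\]
Summing the contributions in each case proves the lemma.
\end{proof}

We can now bound \eqref{eq:layer}. A late job is expensive, or cheap and not regular, or a witness. Expensive jobs contribute at most $D/\zeta$. By Lemma~\ref{lem:regular}, jobs of the second kind contribute in expectation at most
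\[
\frac\eta2\sum_j\int_0^\infty p_j\Pr(f_j\ge\eta qp_j)\,dq=\frac12\,\E F .
\]
For witnesses we use \eqref{eq:witness}, Lemma~\ref{lem:total} and \eqref{eq:psi}. Altogether,
\[
\E F\le\Big(\frac12+\frac{3\delta b}{\eta}+\frac6{\eta^2R}+\frac{24R}{b\eta^3}\Big)\E F
+\Big(1+\frac3\eta+\frac{48b}{\eta^3}\Big)\frac D\zeta .
\]
By \eqref{eq:const}, the first bracket equals $\frac12+\frac18+\frac18+\frac18=\frac78$. The second is at most $49b/\eta^3$. Since $\E F$ is finite,
\[
\E F\le\frac{392\,b}{\eta^3\zeta}\,D=O(B/\eta^{17})\,D .
\]
Let $Z\to\infty$ and use monotone convergence. Finally, take the expectation over $S$ and apply Lemma~\ref{lem:D}. The expected total flowtime of SLAPS+R is $O(B/\eta^{18})\,OPT$, which proves Theorem~\ref{thm:main}. \qed

\section{Lower Bounds}
\label{sec:lower}

\subsection{Equal sharing on the actual service process}

Let $n(t)$ be the number of jobs present at time $t$. On one machine, call a policy \emph{$\kappa$-equal} if no job ever advances at more than $\kappa/n(t)$ times the current unaugmented rate of the machine. At speed $\sigma$, Fair+R is $\lceil\sigma\rceil$-equal and LAPS+R($\beta$) is $\lceil\sigma/\beta\rceil$-equal.

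\begin{theorem}
\label{thm:equal}
For all integers $\kappa,L\ge1$, there are a job sequence and a single stationary machine, with mean rate $1$ and peak rate at most $8$, such that the following holds. On every sample path, every $\kappa$-equal policy has total flowtime at least $L/(192\kappa^2)$ times the optimum.
\end{theorem}

\begin{proof}
Let $\tau_\ell=(8L)^{-\ell}$ for $\ell=0,\dots,L$. \emph{Wave} $\ell$ is the function of period $\tau_\ell$ that equals $2^{-\ell}$ on the first $2^{-\ell-2}$ fraction of each period, and zero elsewhere. It delivers $P_\ell=4^{-\ell-1}\tau_\ell$ per period. The rate of the machine is the sum of the waves, shifted by a common phase that is uniform on $[0,1]$. This process is stationary, with peak below $2$ and mean at least $1/4$. Rescaling the unit of work gives the stated mean and peak.

At time $0$, release $K=2\kappa L$ background jobs of size $4\kappa/K$. For each $\ell\ge1$, release a class-$\ell$ job of size $P_\ell$ at every multiple of $\tau_\ell$ in $[0,16\kappa)$.

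One feasible schedule gives wave $0$ to the background jobs and wave $\ell$ to class $\ell$. It finishes by time $16\kappa$ and never holds more than $K+L\le3\kappa L$ jobs. The optimum is therefore at most $48\kappa^2L$.

Now consider a $\kappa$-equal policy. While all background jobs are present, each advances at rate below $2\kappa/K$, so none finishes by time $2$. Up to that time, every job receives at most a fraction $\kappa/K=1/(2L)$ of the service.

Fix $\ell\ge1$. Call $t\in[1,2]$ \emph{quiet} if waves $0,\dots,\ell-1$ vanish on $(t-L\tau_\ell,\ t]$. The machine then delivers at most $\frac43LP_\ell$ in this interval. Each of the $L$ class-$\ell$ jobs released in it has received at most $\frac23P_\ell$, and is still present at $t$. The times in $[1,2]$ that are not quiet have measure at most
\[
\sum_{i<\ell}\Big(2^{-i-2}+\frac{L\tau_\ell}{\tau_i}\Big)\le\frac12+\frac14 .
\]
Each class thus has total flowtime at least $L/4$, and the policy pays at least $L^2/4$.
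\end{proof}

On one machine, the optimum is attained by SRPT, as one sees by measuring time in delivered service. SRPT switches jobs only at arrivals and departures, so it is an admissible competitor in \cite{xu}. The mean approximation is therefore essential to the guarantees given there for Fair+R and LAPS+R($\beta$).

\subsection{Machines that are not stationary}

\begin{theorem}
\label{thm:adv}
Let $\sigma\ge1$ and $L=\lceil4\sigma\rceil$, and let $M=2Q^L$ for an integer $Q\ge L$. If the service paths may be arbitrary, every randomized online algorithm with speed $\sigma$ has competitive ratio at least $Q/4=\Omega(M^{1/L})$ against schedules without migration. This holds even if the algorithm sees all past and present rates and may checkpoint at any time.
\end{theorem}

\begin{proof}
At time $0$, release $Q^\ell$ jobs of size $Q^{-\ell}$ for each class $\ell=1,\dots,L$. Each class has total size $1$, and there are at most $M$ jobs.

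During $[0,1]$, only machine $1$ works, at rate $1$. The algorithm makes total progress at most $\sigma$, so some class $\ell$ makes expected progress at most $1/4$. Next, all machines work at rate $1$ for time $Q^{-\ell-1}$. Whatever its redundancy, a job gains at most $\sigma Q^{-\ell-1}$ in this period, so class $\ell$ gains at most $\sigma/Q\le1/4$. All machines then stop for time $W$, and afterwards work at rate $1$. In expectation, at least $Q^\ell/2$ jobs wait through the stop.

An offline schedule runs class $\ell$ on machine $1$ during $[0,1]$, and then gives every other job its own machine. Only the classes below $\ell$ wait through the stop, and they contain fewer than $2Q^{\ell-1}$ jobs. Let $W\to\infty$.
\end{proof}

\begin{remark}
Redundancy is also needed when the speeds of unused machines are not observed. Divide time into slots of length $h$ with a uniform offset. In each slot, let one machine, chosen uniformly and independently, run at rate $\Delta$ while the others stop. A $2$-limited prophet advances a single job at rate $\Delta$. Consider a policy with speed $\sigma$ that keeps one copy, moves it only at multiples of $h$, and observes only that copy. It tries at most two machines per slot, so its mean rate is at most $2\sigma\Delta/M$.
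\end{remark}

\section{Conclusions and Future Directions}
\label{sec:concl}

On stationary machines with frequent checkpoints, redundancy and a small amount of extra speed compensate for complete ignorance of the machine speeds, up to a constant factor in expected flowtime. The choice of shares matters: equal sharing fails on the actual service process, while stretch weights succeed.

Three questions remain open. The first is whether a similar guarantee holds with checkpoints only at arrivals and departures, or with a constant number of checkpoints per job. The second is whether knowledge of the job sizes can be removed. The third is the correct dependence on $\epsilon$, since we do not expect the exponent $18$ to be tight.

\appendices

\section{Proof of Lemma \ref{lem:g}}
\label{app:g}

\begin{proof}
Write $m=m(\lambda)$ and $\chi=1-(1-x)^m$, so that $g(x)=\int_0^\infty\chi\,d\lambda$. Since $1-xm\le(1-x)^m\le1/(1+xm)$,
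\begin{equation}
\label{eq:chi}
\tfrac12\min\{xm,1\}\le\frac{xm}{1+xm}\le\chi\le xm .
\end{equation}

(a) The conditions on $z$ give $\min\{xm,1\}\ge z\min\{m,K\}$. Integrate over $\lambda$ and use $\int_0^\infty\min\{m,K\}\,d\lambda=\pi(K)+K\gamma(K)$.

(b) By \eqref{eq:chi}, $0\le xm-\chi\le xm\chi$. Hence
\[
\big(x\,\pi(A/q)-g(x)\big)^+
\le\int_0^\infty(xm-\chi)\,\one\{m\le A/q\}\,d\lambda
\le\int_0^\infty xm\chi\,\one\{0<m\le A/q\}\,d\lambda .
\]
For $m>0$, the last indicator has integral $A/m$ over $q$. This gives the bound $Ax\,g(x)$.

(c) Exchanging the integrals shows that $\int_0^{q_0}\pi(A/q)\,dq=\int_0^\infty\min\{q_0m,A\}\,d\lambda$. The integrand is at most $\max\{q_0/x,A\}\min\{xm,1\}$. Now apply \eqref{eq:chi}.
\end{proof}

\section{Proof of Lemma \ref{lem:regular}}
\label{app:regular}

\begin{proof}
Condition on all draws before the first round of $J$. For any job $k$, the quantity $X_k=\sum_{e\in J}(G_k(e)-Y_k(e))$ is a sum of martingale differences. Using $Y_k(e)\le\Delta h\le\eta^3p_k$ and \eqref{eq:work}, we obtain
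\[
\E X_k^2\le\E\sum_{e\in J}Y_k(e)^2\le\eta^3p_k^2 .
\]
For a fixed nonempty set $H$, the triangle inequality in $L^2$ gives $\E\big(\sum_{k\in H}X_k\big)^2\le\eta^3p(H)^2$.

By \eqref{eq:work}, the inequality in \eqref{eq:regular} can fail for $H$ only if $\sum_{k\in H}X_k>2\eta\,p(H)$. By Chebyshev's inequality, this has probability at most $\eta/4$. Both sets in \eqref{eq:regular} are fixed and contain $j$. So, given any earlier draws, $j$ fails to be regular with probability at most $\eta/2$.

Let $\mathcal A$ be the event that the first round of $J$ starts before $Z$ and that $j$ is active in it. This event is determined by the earlier draws. It occurs whenever $j$ is late, and it implies $f_j\ge\eta qp_j$. Therefore
\[
\Pr(j\text{ is late and not regular})\le\frac\eta2\Pr(\mathcal A)\le\frac\eta2\Pr(f_j\ge\eta qp_j). \qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor}}
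\label{app:cor}

\begin{proof}
The prophet's checkpoints divide the life of each job into at most $L$ segments. In each segment, a single machine does all the useful work. Discard the work in segments shorter than $h$. Job $j$ loses at most $L\Delta h\le\eta p_j$. An interval of length $h$ overlaps at most two of the remaining segments in positive length.

Let $c=(1+2\epsilon)/(1+\epsilon)$, which lies between $1/(1-\eta)$ and $2$. On the path $cS$, multiply the remaining work by $c$, and stop each job when it is complete. This gives a $2$-limited schedule in which no job finishes later than before. The process $cS$ is stationary with peak rate at most $2\Delta$, so Assumptions~\ref{ass:stat} and~\ref{ass:grid} hold for it. Apply Theorem~\ref{thm:main} to $cS$ with $B=2$, and note that $(1+\epsilon)c=1+2\epsilon$.
\end{proof}

\end{document}
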